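# Optimal estimation of the elasticity for the CKLS model from sequentially timed observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the elasticity $k\in[\frac12,1)$ of the CKLS diffusion can be estimated from $n$ exact observations in $[0,T]$, when each observation time may depend on the values already seen. The other parameters are known, and $n^{c}\le T\le n^{1-c}$ for some $c>0$. No deterministic design beats the rate $\sqrt n$. For sequential designs, the optimal local rate is $\sqrt n\log\log T$ at every $k>\frac12$. At the CIR value $k=\frac12$, it is $\sqrt n\log T$ if Feller's condition holds strictly, $\sqrt n\min\{T,\sqrt{n/\log n}\}$ if it holds with equality, and $n^{3/2}$ if it fails. The lower bounds cover all sequential designs and all estimators, and one procedure attains them without knowing $k$. Except in the equality case, we also find and attain the smallest asymptotic variance of a regular estimator.

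## 1 Introduction

Chan, Karolyi, Longstaff and Sanders [2] proposed their short-rate model to measure how strongly volatility depends on the level of the rate.

**Definition 1.1.** Let $W$ be a Wiener process and $a,b,\sigma,\lambda_0>0$. The CKLS process with elasticity $k\in[\frac12,1)$ is the nonnegative solution of
$$d\lambda_t=(a-b\lambda_t)\,dt+\sigma\lambda_t^k\,dW_t .$$
The case $k=\frac12$ is the Cox–Ingersoll–Ross (CIR) process. Put $\nu=2a/\sigma^2$. The origin is attainable exactly when $k=\frac12$ and Feller's condition $\nu\ge1$ fails.

**Definition 1.2.** A *design* consists of times $0=\tau_0\le\tau_1\le\dots\le\tau_n\le T$ such that $\tau_{i+1}$ is a measurable function of $\lambda_{\tau_0},\dots,\lambda_{\tau_i}$. We write $x_i=\lambda_{\tau_i}$ and $t_i=\tau_{i+1}-\tau_i$.

The path is not seen between observations, so one cannot sample at a hitting time. Given the past, $x_{i+1}$ has the transition law $P^k_{t_i}(x_i,\cdot)$, and it is almost surely positive.

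Ning and Shimizu [11] state a central limit theorem at rate $\sqrt T$ for an estimator of $k$ on an equally spaced grid. Their pilot estimator divides the logarithm of a normalized local quadratic variation by $2\log\lambda_\tau$, and they advise using times $\tau$ at which $\lambda_\tau$ is not close to $1$. Indeed, a short increment from the state $x$ carries Fisher information about $2\log^2x$. We ask how much can be gained by choosing the times as well as possible. The answer depends on Feller's condition, whose failure is the main obstacle in [11]. Here its failure gives the fastest rate.

Two lines of earlier work are relevant.

(i) **On fixed grids.** For regular diffusions, the optimal rate for a volatility parameter is $\sqrt n$ [4, 6]. For the CKLS model, the quadratic-variation estimator of $k$ is due to Mishura, Ralchenko and Dehtiar [10]. Since [11], Ning and Shimizu have treated the elasticity under small noise [12] and proved local asymptotic normality for the drift when $k$ is known [13].

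(ii) **On adaptively chosen times.** The closest work is by Genon-Catalot and Jacod [5]. They optimize $n$ sequential observation times for a regular diffusion on a fixed interval, and the idea of concentrating observations where the local information is largest is theirs. In that setting the rate remains $\sqrt n$. Adaptive times are also known to improve rates in a different problem, the strong approximation of CIR paths [7, 14].

In our problem the local information is unbounded, and reaching an informative state costs both time and observations. To our knowledge, the resulting rates and lower bounds are new.

## 2 Assumptions, Main Results and Plan of the Proof

### 2.1 Assumptions and the Four Regimes

**Assumption 2.1** (Parameters). The values $a,b,\sigma,\lambda_0>0$ are known and $k\in[\frac12,1)$ is unknown. Feller's condition is not imposed.

**Assumption 2.2** (Horizon). For some $c_0>0$ and all large $n$, $n^{c_0}\le T=T_n\le n^{1-c_0}$.

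This covers the horizons $T=n\Delta$ with $\Delta=T^{-\omega}$, $\omega>0$, discussed in [11]. Put $\gamma(k)=\min\{2k-1,\,2-2k\}$. At a point $k_0$ we use the following normalization $r_n$.

| Regime | Condition | $\ell_n$ | $r_n$ |
|---|---|---|---|
| A | $\frac12<k_0<1$ | $(\log\log T)/\gamma(k_0)$ | $\sqrt{2n}\,\ell_n$ |
| B | $k_0=\frac12,\ \nu>1$ | $(\log T)/(\nu-1)$ | $\sqrt{2n}\,\ell_n$ |
| C | $k_0=\frac12,\ \nu=1$ | $\min\{T,\sqrt{n/\log n}\}$ | $\sqrt{2n}\,\ell_n$ |
| D | $k_0=\frac12,\ \nu<1$ | not used | $2\sqrt{V_\nu}\,n^{3/2}$ |

Regimes A–C form the parameter range of [11].

To define $V_\nu$, let $Q_u^{\eta,\beta}$ be the law at time $u$ of the CIR process started at $1$ with generator
$$\mathcal L_0=e^\eta y\,\partial_y^2+(\nu-\beta y)\,\partial_y .$$
Let $S_u$ be its score for $\eta$ at $\eta=\beta=0$. For $Y\sim Q_u^{0,0}$ put
$$J(u)=\mathbb E S_u(Y)^2,\qquad m(u)=-\mathbb E\log Y,\qquad J(0)=\tfrac12,\quad m(0)=0 .$$
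A *control* is a step function $u:[0,1]\to[0,\infty)$ whose path $z(s)=\int_0^sm(u(r))\,dr$ is nonnegative. Set
$$V(u)=\int_0^1J(u(s))\,z(s)^2\,ds,\qquad V_\nu=\sup_uV(u).$$
By Lemma B.1, $0<V_\nu<\infty$ when $\nu<1$. The same lemma shows that strictly positive controls give the same supremum: replace the value $0$ by a small positive number.

**Conventions.** A linear time change gives $\sigma^2=2$ and $a=\nu$, which we assume from now on. It multiplies $r_n$ by $1+o(1)$ in regimes A, B and D, and by a factor of order one in regime C. We write $\mathbb P_k$ for probability under $k$ and $\mathbb P_k^n$ for the law of the observations. The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The abbreviation "w.h.p." means with probability tending to one.

### 2.2 Main Result: Construction of the Design and the Estimator

We use two kinds of observations.

*Tracking* means waiting a time $\bar u(x\wedge1)$ after seeing the state $x$. Here $\bar u=c_1/(2\log n)$, with $c_1$ from Lemma A.1(i).

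A *burst* of size $q\le n$ at a tracking point $\lambda_\tau=x\ne1$ consists of $q$ observations with spacing $\Delta_x=n^{-4}\min\{x,1/x\}^2$. It fits inside one tracking step and does not alter the tracking times. It returns a discrete version of the estimator of [10],
$$\tilde k=\frac1{2\log x}\log\Big(\frac1{2q\Delta_x}\sum_{j=1}^q(\lambda_{\tau+j\Delta_x}-\lambda_{\tau+(j-1)\Delta_x})^2\Big).\tag{2.1}$$

**First Step: Pilot.** Track until $|\log x|\ge1$, and compute $\tilde k$ from a burst of size $\lceil\sqrt n\rceil$. If $\tilde k>\frac12+n^{-1/8}$, follow rule A. Otherwise follow rule B, C or D according to $\nu$.

**Second Step: Search and measurement.**

- *Rules A and B.* Let $\tilde\ell$ be $\ell_n$, with $k_0$ replaced by $\tilde k$ in rule A. Track until $|\log x|\ge\tilde\ell-\tilde\ell^{1/2}$. Spend all remaining observations on one burst, and let $\hat k_n$ be its output.
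- *Rule C.* Keep tracking. For each $1\le j\le\log\log n$, take a burst of size $\lfloor2^{-j-1}n\rfloor$ when $-\log x$ first exceeds $2^{-j}\ell_n$. Let $\hat k_n$ be the output of the last completed burst.
- *Rule D.* Track until $-\log x\ge n^{2/3}$, and relabel that state $x_0$. Take $N=n-\lceil n^{3/4}\rceil$ further steps of lengths $t_i=u_ix_i$, where $u_i=u(i/N)$ for a positive control $u$. With $z_i=\sum_{l<i}m(u_l)$, set
$$\hat k_n=\frac12-\frac{\sum_{i<N}z_i\,S_{u_i}(x_{i+1}/x_i)}{2\sum_{i<N}z_i^2J(u_i)}.\tag{2.2}$$
As $n$ grows, $u$ runs sufficiently slowly through a maximizing sequence for $V_\nu$.

The procedure stops before it would exceed $n$ observations or the horizon $T$. Any case left unspecified may be settled arbitrarily.

### 2.3 Main Result: The Lower Bound and Its Attainment

Assumptions 2.1–2.2 are in force throughout.

**Theorem 2.3** (Lower bound). *Fix $k_0\in[\frac12,1)$. For every $h>0$ and every sequence of designs,*
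$$\limsup_{n\to\infty}H^2\big(\mathbb P^n_{k_0},\mathbb P^n_{k_0+h/r_n}\big)\le\begin{cases}h^2/4&\text{in regimes A, B, D},\\ Ch^{2/5}&\text{in regime C},\end{cases}\tag{2.3}$$
*where $C$ depends on neither $h$ nor the designs. Consequently:*

*(i) There is $h>0$ such that, for all designs and estimators $\check k_n$,*
$$\liminf_{n\to\infty}\ \max_{k\in\{k_0,\,k_0+h/r_n\}}\mathbb P_k\big(r_n|\check k_n-k|\ge h/2\big)\ge\tfrac14 .$$

*(ii) In regimes A, B and D, suppose that $\check k_n$ is regular: for every $h\ge0$, $r_n(\check k_n-k_0)-h$ converges under $\mathbb P_{k_0+h/r_n}$ to one and the same law $G$. Then $G$ has variance at least $1$, possibly infinite.*

**Theorem 2.4** (Attainment). *Fix $k_0\in[\frac12,1)$, and let $k_n\in[\frac12,1)$ be such that $r_n(k_n-k_0)$ is bounded. Under $\mathbb P_{k_n}$, the procedure of Section 2.2 satisfies*
$$r_n(\hat k_n-k_n)\xrightarrow{d}\mathcal N(0,1)$$
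*in regimes A, B and D, and $r_n(\hat k_n-k_n)=O_p(1)$ in regime C.*

**Proposition 2.5** (Deterministic designs). *If the times $\tau_i$ are nonrandom, then Theorem 2.3(i) holds with $\sqrt n$ in place of $r_n$, in all four regimes.*

*Outline of the argument.* The total information is of order $\sum\log^2x_i$. In regimes A and B it is limited by the range of the path on $[0,T]$. In regimes C and D the path can come closer to zero than any observer can follow.

A step of length $ux$ from a small state $x$ increases $-\log x$ by about $m(u)$ on average. If $\nu<1$, then $m$ takes positive values, so $-\log x_i$ can grow linearly and the information has order $n^3$. If $\nu=1$, a small step has variance of order $u$ and mean about $-ue^{-1/u}$. Useful steps then have $u\lesssim1/\log n$, and $n$ of them travel a distance $\sqrt{n/\log n}$.

Section 3 bounds the information in one step. Section 4 proves the lower bounds, and Section 5 proves Theorem 2.4.

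**Remark** (Testing the CIR hypothesis). In regime D, Theorem 2.4 gives a test of $k=\frac12$ with nontrivial limiting power against $k=\frac12+hn^{-3/2}$. By Theorem 2.3, no design detects alternatives that are closer in order of magnitude.

**Remark** (Scope). These are limits for exact observations with no minimal spacing; rule D uses exponentially short steps. We do not determine an optimal constant in regime C. We also use none of the limit theorems of [11]. The auxiliary process there can reach zero while the original process cannot, so their laws are not equivalent. Lemma 3.3 below provides a different link between the CKLS and CIR models.

## 3 Information Carried by a Single Observation

### 3.1 From One Step to the Whole Sample

The first lemma is a discrete form of the Hellinger-process bounds in [8, Chapter V].

**Lemma 3.1.** *Let $P,Q$ be laws of $(x_1,\dots,x_N)$. Let $H_i$ be the Hellinger distance between their conditional laws of $x_{i+1}$ given $x_1,\dots,x_i$. For every $c>0$,*
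$$H^2(P,Q)\le c+2\,P\Big(\sum_{i<N}H_i^2>c\Big)^{1/2}.$$

*Proof.* We may assume $c<2$. Let $\Lambda_j$ be the product of the first $j$ conditional likelihood ratios. Then $E_P[\sqrt{\Lambda_{j+1}}\mid x_1,\dots,x_j]=(1-H_j^2/2)\sqrt{\Lambda_j}$.

Put $\varsigma=\min\{j:\sum_{i\le j}H_i^2>c\}\wedge N$. Since $\prod_{i<\varsigma}(1-H_i^2/2)\ge1-c/2$, optional stopping gives $E_P\sqrt{\Lambda_\varsigma}\ge1-c/2$. Since $E_P\Lambda_\varsigma\le1$, we also have $E_P\sqrt{\Lambda_\varsigma}\le E_P\sqrt{\Lambda_N}+P(\varsigma<N)^{1/2}$. Finally, $H^2(P,Q)=2-2E_P\sqrt{\Lambda_N}$. ∎

We use three standard facts. The distance $H$ bounds total variation. It is lower semicontinuous under weak convergence. Along a smooth family with Fisher information $I(\theta)$, it is at most $\frac12\int\sqrt{I(\theta)}\,d\theta$.

### 3.2 Short Steps

**Lemma 3.2.** *Let $\frac12\le k_0\le k_0+\epsilon<1$, $x>0$ and $0<\rho\le1$. Suppose that*
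$$\rho\,(x^{1-2k_0}+x^{2-2k_0})\le1,\qquad\epsilon(1+|\log x|)\le1,\qquad t\le\rho^4(x\wedge1).$$
*Then, with constants depending only on $\nu$ and $b$,*
$$H\big(P_t^{k_0}(x,\cdot),P_t^{k_0+\epsilon}(x,\cdot)\big)\le\frac{\epsilon|\log x|}{\sqrt2}+C\rho\,\epsilon(1+|\log x|)+Ce^{-c/\rho^2}.$$

*Proof.* Put $\zeta=\rho^{-1}\log(\lambda/x)$ and measure time in units of $\rho^2x^{2-2k_0}$. The step then has length $v\le\rho^2$. Under $k\in[k_0,k_0+\epsilon]$, the generator of $\zeta$ is
$$x^{2(k-k_0)}e^{(2k-2)\rho\zeta}(\partial^2-\rho\,\partial)+\rho\big(\nu x^{1-2k_0}e^{-\rho\zeta}-bx^{2-2k_0}\big)\partial .$$
In the coefficients, replace $\zeta$ by a fixed smooth compactly supported function equal to $\zeta$ on $[-1,1]$. This changes the law at time $v$ by at most $Ce^{-c/\rho^2}$ in Hellinger distance.

Use the parameter $\theta=(k-k_0)(1+|\log x|)\in[0,1]$. The coefficients and their derivatives in $(\theta,\zeta)$ are now uniformly bounded. The diffusion coefficient $\alpha_\theta$ is bounded below, and
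$$\partial_\theta\log\alpha_\theta(0)=\alpha_*:=\frac{\log x}{1+|\log x|}.$$

The variable $y=\int_0^\zeta\alpha_\theta^{-1}$ has unit volatility and a smooth drift $f_\theta$, which is constant outside a fixed compact set. By the Brownian bridge formula [3], the density of $\zeta_v$ is
$$\frac{e^{-y^2/(2v)}}{\alpha_\theta(\zeta)\sqrt{2\pi v}}\;e^{\int_0^yf_\theta}\;\mathbb E\exp\Big(-\frac v2\int_0^1(f_\theta^2+f_\theta')(ry+\sqrt vB^\circ_r)\,dr\Big),$$
where $B^\circ$ is a standard bridge. Since $\partial_\theta y=-\alpha_*y+O(y^2)$, the score is
$$\alpha_*(y^2/v-1)+O(|y|+|y|^3/v+v).$$
At time $v$, the variable $y$ is an $\mathcal N(0,v)$ variable plus $O(v)$. Hence $\sqrt{I(\theta)}\le\sqrt2|\alpha_*|+C\rho$. Integrate in $\theta$. ∎

### 3.3 Steps near the Origin: From the CKLS Law to a CIR Law

A step of length comparable to $x$ feels the boundary. When $\nu<1$, that boundary is attainable for $k=\frac12$ and unattainable for every larger $k$. The next lemma is uniform across this change. Its proof freezes a coefficient, as in Levi's parametrix method, and measures the error in Hellinger distance.

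**Lemma 3.3.** *Fix $K<\infty$. Let $0<x\le1$, $0<u\le K$ and $0\le\epsilon\le(\nu\wedge1)/12$, and suppose $\eta:=2\epsilon\log x\ge-1$. For the CKLS process with $k=\frac12+\epsilon$ started at $x$,*
$$H\big(\operatorname{Law}(\lambda_{ux}/x),\,Q_u^{\eta,bx}\big)\le C_K\,\epsilon .$$

*Proof.* Let $\epsilon>0$, the case $\epsilon=0$ being an identity. Put $\beta=bx$ and $\nu'=e^{-\eta}\nu\ge\nu$. The process $\lambda_{sx}/x$ has generator $\mathcal L_\epsilon=e^\eta y^{1+2\epsilon}\partial^2+(\nu-\beta y)\partial$. Its semigroup $\mathcal P_s$ is symmetric for the finite measure with density
$$\mu_\epsilon(y)=y^{-1-2\epsilon}\exp\Big(e^{-\eta}\int_1^y(\nu-\beta v)v^{-1-2\epsilon}dv\Big).$$
Directly from this formula,
$$\mu_\epsilon(y)\le Cy^{\nu'-1-2\epsilon},\qquad|\partial_\epsilon\log\mu_\epsilon(y)|\le C(y+y^{-2\epsilon})(1+\log^2y).\tag{3.1}$$
Write the density of $Q_s^{\eta,\beta}$ as $g_s\mu_0$, as in Lemma B.1.

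*Step 1 (Changing the reference measure).* Differentiate $\sqrt{g_u\mu_\epsilon}$ in $\epsilon$, keeping $\eta$ fixed. Since $\nu'-6\epsilon\ge\nu/2$, the bounds (3.1) and (B.3) give
$$H(g_u\mu_\epsilon,g_u\mu_0)\le C\epsilon.\tag{3.2}$$

*Step 2 (The residual).* Since $\partial_sg=\mathcal L_0g$,
$$R_s:=(\partial_s-\mathcal L_\epsilon)g_s=e^\eta(1-y^{2\epsilon})\,y\,g_s''.$$
We have $|1-y^{2\epsilon}|\le2\epsilon(1+y)|\log y|$. By (B.2) and (B.3),
$$\int\frac{R_s^2}{g_s}\,\mu_\epsilon\,dy\le\frac{C\epsilon^2}{s},\qquad 0<s\le K.\tag{3.3}$$

*Step 3 (Propagation).* Fix $s_0\in(0,u)$. For $s\in[s_0,u]$ put $f_s=\mathcal P_{s-s_0}g_{s_0}$ and $\phi_s=(\sqrt{f_s}-\sqrt{g_s})^2$. The function $\phi$ is bounded, and $\phi_{s_0}=0$. The map $(f,g)\mapsto(\sqrt f-\sqrt g)^2$ is convex, so
$$(\partial_s-\mathcal L_\epsilon)\phi\le(1-\sqrt{f/g}\,)R\le\sqrt\phi\,|R|/\sqrt g .$$
The $\mathcal L_\epsilon$-diffusion stays in $(0,\infty)$. Itô's formula, localized on compact intervals, therefore gives
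$$\phi_s\le\int_{s_0}^s\mathcal P_{s-r}\big(\sqrt{\phi_r}\,|R_r|/\sqrt{g_r}\big)\,dr .$$
Integrate against the invariant measure $\mu_\epsilon$, and put $A_s^2=\int\phi_s\mu_\epsilon$. By Cauchy–Schwarz and (3.3), $A_s^2\le C\epsilon\int_{s_0}^sA_rr^{-1/2}dr$. Hence $\sup_sA_s\le C\epsilon$, uniformly in $s_0$.

*Step 4 (The initial condition).* As $s_0\downarrow0$, the measure $g_{s_0}\mu_\epsilon$ converges weakly to $\delta_1$. This follows from $\mu_\epsilon(1)=\mu_0(1)$, (B.2) and (3.1). By symmetry of $\mathcal P_s$, the measure $f_u\mu_\epsilon$ then converges weakly to the law of $\lambda_{ux}/x$. Lower semicontinuity of $H$ and (3.2) finish the proof. ∎

Let $J(u,\eta,\beta)$ be the Fisher information of $Q_u^{\eta,\beta}$ for $\eta$. Under the hypotheses of Lemma 3.3, the triangle inequality gives
$$H\big(P^{1/2}_{ux}(x,\cdot),P^{1/2+\epsilon}_{ux}(x,\cdot)\big)\le\epsilon|\log x|\max_{\eta\le\eta'\le0}\sqrt{J(u,\eta',bx)}+C_K\epsilon.\tag{3.4}$$

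## 4 Lower Bound over All Designs

Probabilities in this section are computed under $k_0$. Let $\epsilon\sim h/r_n$ and $\rho=n^{-c_0/8}$, so that $T/\rho^5=o(n)$.

Fix $\delta\in(0,1)$ and a positive function $\bar t$, called the *cap*. We refine the given design as follows. Whenever the wait from the current state $x$ to the next scheduled observation exceeds $\bar t(x)$, insert an observation after time $\bar t(x)$. Make at most $\lfloor\delta n\rfloor$ insertions. At the end, pad with steps of length zero to obtain $N=n+\lfloor\delta n\rfloor$ steps.

The original observations are a function of the refined ones, so refinement can only increase $H$. From now on $x_i$, $t_i$ and $H_i$ refer to the refined design. We will show that w.h.p. the allowance of insertions is not exhausted, so that every step obeys the cap. All martingales below are stopped if it is exhausted.

### 4.1 Regimes A and B

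Take $\bar t(x)=\rho^4(x\wedge1)$ and put $w(x)=1\vee x^{-1}$. By Lemma A.1(i), w.h.p. each step ending in an insertion contributes at least $\rho^4/e$ to $\int_0^Tw(\lambda_t)\,dt$. This integral is $O_p(T)$ by Lemma A.1(ii), so there are $o_p(n)$ insertions.

By Lemma A.1(ii) again, w.h.p. Lemma 3.2 applies to every step, and
$$\sum_{i<N}H_i^2\le\big(\tfrac12+o_p(1)\big)N\epsilon^2\ell_n^2=(1+\delta)\frac{h^2}4+o_p(1).$$
Apply Lemma 3.1 and let $\delta\downarrow0$. This proves (2.3) in these regimes.

### 4.2 Long Steps Are Rare in the CIR Model

Let $k_0=\frac12$, $K\ge1$ and $x_*=\min\{1,1/(bK)\}$. Take
$$\bar t(x)=Kx\quad\text{for }x\le x_*,\qquad\bar t(x)=\rho^4x_*\quad\text{for }x>x_* .$$
There are at most $T/(\rho^4x_*)=o(n)$ insertions from states above $x_*$. Let $N_K$ be the number of the other insertions, and put $d_i=\log(x_i/x_{i+1})$.

By Lemma A.1(i), w.h.p. $|d_i|\le1$ for all capped steps from above $x_*$. For a capped step from $x_i\le x_*$, put $u=t_i/x_i$ and $\beta=bx_i$, so that $\beta u\le1$. Lemma B.1 gives
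$$\mathbb E[d_i\mid\text{past}]=\beta u+m\Big(\frac{e^{\beta u}-1}\beta\Big)\le C_0-\log_+u,\qquad\mathbb E\big[d_i^2+|d_i|^3\mid\text{past}\big]\le C_Ku,\tag{4.1}$$
where $C_0\ge1$ does not depend on $K$. Summing over the capped steps,
$$\log\lambda_0-\sup_{t\le T}\log\lambda_t\le\sum d_i\le C_0N-N_K\log K+O_p(\sqrt n).$$
The left side is $o_p(n)$ by Lemma A.1(ii). Fix $K$ with $\log K\ge4C_0/\delta$. Then $N_K\le\delta n/2+o_p(n)$, so w.h.p. the allowance is not exhausted.

In regimes C and D, $n\epsilon^2$ tends to zero polynomially. By Lemmas 3.2 and A.1(ii), the steps from above $x_*$ contribute $o_p(1)$ to $\sum H_i^2$. For the other steps we use (3.4), so it remains to control the *depth* $Z_i=\log_+(x_*/x_i)$.

### 4.3 Regime C

Take $\delta=\frac12$ and $\Phi(z)=z_+^2\log(e+z_+)$. We claim that every capped step satisfies
$$\mathbb E[\Phi(Z_{i+1})-\Phi(Z_i)\mid\text{past}]\le C.\tag{4.2}$$

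Suppose first that $x_i\le x_*$, and write $z=Z_i$ and $u=t_i/x_i$. By Taylor's formula,
$$\Phi(z+d_i)-\Phi(z)\le\Phi'(z)d_i+Cd_i^2\big(\log(e+z)+|d_i|\big).$$
Since $\nu=1$, Lemma B.1(iii) shows that $m$ is decreasing and $m(u)\le-ue^{-1/u}/(1+u)$. By (4.1), the conditional mean of $d_i$ is therefore at most $e^{-z}-cue^{-1/u}$. As $\Phi'(z)\ge2z\log(e+z)$, the left side of (4.2) is at most
$$C+u\log(e+z)\,\big(C-cze^{-1/u}\big).$$
This is bounded above if $u\log(e+z)\le2$. Otherwise $e^{-1/u}\ge(e+z)^{-1/2}$, and the last factor is negative unless $z$ is bounded. Since $u\le K$, (4.2) follows.

If $x_i>x_*$, then $Z_i=0$, and (4.2) follows by comparison with the process started at $x_*$.

Optional stopping in (4.2) gives $\mathbb P(\max Z_i\ge L)\le Cn/\Phi(L)+o(1)$. Take $L=M\sqrt{n/\log n}$ and combine this with the last bound in Lemma A.1(ii). For $M\ge1$ we obtain
$$\limsup_{n\to\infty}\mathbb P\big(\max_iZ_i>M\ell_n\big)\le C/M .$$
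On the complementary event, (3.4) gives $\sum H_i^2\le Ch^2M^2+o_p(1)$. By Lemma 3.1, the left side of (2.3) is at most $Ch^2M^2+CM^{-1/2}$. For $h\le1$, choose $M=h^{-4/5}$. For $h>1$ the bound is trivial.

### 4.4 Regime D

Call an index $i$ *deep* if $Z_i>\sqrt n$. Put $u_i=t_i/x_i$ for deep $i$ and $u_i=0$ otherwise. Define
$$z_0=0,\qquad z_{i+1}=(z_i+m(u_i))_+ .$$

*Step 1 (Comparison with $z_i$).* For deep $i$ we have $bx_i\le be^{-\sqrt n}$. By (4.1) and continuity of $m$, the conditional mean of $d_i$ is then $m(u_i)+o(1)$, uniformly. The martingale formed by the centred $d_i$ at deep indices has maximal modulus $O_p(\sqrt n)$. Also $\max|d_i|=O_p(\sqrt n)$.

Given a deep $i$, let $j$ be the first index of the run of deep indices containing it. Then $Z_j\le\sqrt n+\max|d_l|$. Uniformly in $i$,
$$Z_i=Z_j+\sum_{l=j}^{i-1}d_l\le\sum_{l=j}^{i-1}m(u_l)+o_p(n)\le z_i+o_p(n).$$
Since $m$ is bounded above, $\max Z_i=O_p(n)$. Thus $\eta=O_p(n^{-1/2})$ in (3.4). By continuity of $J(u,\eta,\beta)$,
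$$\sum_{i<N}H_i^2\le\epsilon^2\sum_{i<N}J(u_i)z_i^2+o_p(1).$$

*Step 2 (The control problem).* On $[i/N,(i+1)/N)$ use the value $u_i$, switching to $0$ if the path $z(\cdot)$ would become negative. This defines a control with $Nz(i/N)=z_i$. Its path has Lipschitz constant at most $\max_{[0,K]}|m|$. Therefore
$$\sum_{i<N}J(u_i)z_i^2\le V_\nu N^3+C_KN^2 .$$
It follows that $\sum H_i^2\le(1+\delta)^3h^2/4+o_p(1)$. Lemma 3.1 and $\delta\downarrow0$ complete the proof of (2.3).

### 4.5 Consequences for Estimators

*Proof of Theorem 2.3(i)–(ii).* Choose $h$ so that the right side of (2.3) is at most $\frac14$. The total variation distance is then at most $\frac12+o(1)$. The two probabilities in (i) therefore sum to at least $\frac12-o(1)$.

For (ii), let $G$ have mean $\bar g$ and finite variance $v$, and let $G_h$ be its translate by $h$. By (2.3) and lower semicontinuity, $H(G,G_h)\le h/2$. Cauchy–Schwarz gives
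$$h=\int(y-\bar g-h/2)\,d(G_h-G)(y)\le H(G,G_h)\sqrt{4v+h^2}.$$
Hence $4\le4v+h^2$. Let $h\downarrow0$. ∎

*Proof of Proposition 2.5.* Take $\epsilon=h/\sqrt n$ with $h\le1$, and add to the design the $o(n)$ points of a grid of mesh $\rho^5$. Put $p=\nu/2$. We show that, ignoring padding,
$$\mathbb E\sum_i(x_i+x_i^{-p})\le Cn.\tag{4.3}$$

In regime A, w.h.p. $\inf_{t\le T}\lambda_t\ge\rho$, so all steps are short enough for Lemma 3.2 without refinement. Then (4.3) follows from Lemma A.1(iv).

If $k_0=\frac12$, refine as in Section 4.2 with $\delta=\frac12$. For large $n$, insertions occur only from states $x_i\le x_*$. For such a step, (B.1) shows that $x_{i+1}/x_i$ stochastically dominates $K/e$ times a Gamma$(\nu)$ variable. After increasing $K$, we thus have
$$\mathbb E[x_{i+1}^{-p}\mid\text{past}]\le\tfrac12x_i^{-p},\qquad\mathbb E[x_{i+1}\mid\text{past}]\le1+\nu K .$$
Together with Lemma A.1(iv) at the deterministic times, this gives (4.3).

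By (4.3), $\max|\log x_i|=O_p(\log n)$. Lemma 3.2 and (3.4) then give, w.h.p.,
$$\sum H_i^2\le\frac{Ch^2}n\sum(1+\log^2x_i)+o(1).$$
Use (4.3), Markov's inequality and Lemma 3.1 with $c=h$. This yields $\limsup H^2\le C\sqrt h$, and we conclude as for Theorem 2.3(i). ∎

## 5 Asymptotic Behaviour of the Proposed Estimator

Probabilities are now computed under $k_n$.

### 5.1 Bursts, Tracking and the Pilot

**Lemma 5.1.** *As $q\to\infty$ with $q\le n$, the estimator (2.1) satisfies $\sqrt{2q}\,|\log x|\,(\tilde k-k)\xrightarrow{d}\mathcal N(0,1)$, uniformly in $k\in[\frac12,1)$ and in the starting state $x\ne1$.*

*Proof.* The burst lasts at most $n^{-3}(x\wedge1)$. By Lemma A.1(i), we may localize to $|\log(\lambda_t/x)|\le1$. Then $\|\log(\lambda_t/x)\|_2\le Cn^{-3/2}$ and $|\nu-b\lambda_t|\,x^{-k}\sqrt{\Delta_x}\le Cn^{-2}$.

The increments divided by $x^k\sqrt{2\Delta_x}$ are therefore independent standard normal variables, plus errors of $L^2$ norm $O(n^{-3/2})$. Hence
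$$2(\tilde k-k)\log x=\log\big(\chi_q^2/q+O_p(n^{-3/2})\big),$$
and the claim follows. ∎

By Lemma A.1(i) and the choice of $\bar u$, w.h.p. $\log\lambda$ moves by less than $1$ during each of the first $n$ tracking steps. Each of these steps then contributes at least $\bar u/e$ to $\int w(\lambda_t)\,dt$. This has the following consequence.

**Tracking property.** Suppose $\log\lambda$ reaches $\pm(D+1)$ at time $\varrho$, and put $n_\varrho=(e/\bar u)\int_0^\varrho w(\lambda_t)\,dt$. If $n_\varrho<n$, then by time $\varrho$ a tracking point of index at most $n_\varrho$ satisfies $\pm\log x\ge D$.

By Lemma A.1(iii) with a fixed level, the pilot burst occurs after time $O_p(1)$ and $O_p(\log n)$ steps. Lemma 5.1 gives $\tilde k-k_n=O_p(n^{-1/4})$. So the correct rule is selected w.h.p.

### 5.2 Regimes A, B and C

In regime A, $\tilde\ell=\ell_n+o_p(1)$ and $\gamma(k_n)\ell_n=\log\log T+o(1)$. In regimes A and B, apply Lemma A.1(iii) at the level $\ell_n-\frac12\sqrt{\ell_n}$. The expected cost of reaching it is $o(T)$.

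By the tracking property, the final burst starts after time $o_p(T)$ and after $o_p(T\log n)=o_p(n)$ tracking steps. Its size $q$ and starting state $x$ satisfy $q/n\to1$ and $|\log x|/\ell_n\to1$ in probability. Lemma 5.1 proves Theorem 2.4 in these regimes.

In regime C we have $(k_n-\frac12)\ell_n^2\to0$. Fix $j$. By Lemma A.1(iii), the time for $-\log\lambda$ to reach $2^{-j}\ell_n+1$ has mean at most $C2^{-j}T$. Its expected cost is at most $C4^{-j}n/\log n$.

With probability at least $1-C2^{-j}-o(1)$, burst $j$ therefore starts before time $T/2$ and within $n/4$ tracking steps. All bursts together use at most $n/2+o(n)$ observations, so burst $j$ is completed. The last completed burst then has index at most $j$. Each of these finitely many bursts has error $O_p(1/r_n)$ by Lemma 5.1. Letting $j\to\infty$ proves tightness.

### 5.3 Regime D

Put $\epsilon=k_n-\frac12=O(n^{-3/2})$. By Lemma A.1(iii) and the tracking property, the search takes time $O_p(1)$ and $O_p(n^{2/3}\log n)$ steps. So w.h.p. at least $N$ observations remain, and $-\log x_0\in[n^{2/3},n^{2/3}+1]$. We condition on such an $x_0$, and first fix a positive control $u$ with $V(u)>0$.

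*Step 1 (Reduction to independent ratios).* Let $\bar P$ be the law under which the ratios $x_{i+1}/x_i$ are independent with laws $Q_{u_i}^{\eta_i,0}$, where $\eta_i=-2\epsilon z_i=O(n^{-1/2})$. The $u_i$ take finitely many positive values, and $z_i=Nz(i/N)+O(1)\ge-C$.

Under $\bar P$, the variable $\log(x_i/x_{i+1})$ has mean $m(u_i)+O(n^{-1/2})$ and bounded variance. Kolmogorov's inequality gives
$$\max_i\big|-\log x_i-n^{2/3}-z_i\big|=O_p(\sqrt n).$$
Thus, w.h.p. under $\bar P$, all $x_i\le e^{-\sqrt n}$ and $|2\epsilon\log x_i-\eta_i|\le C\epsilon n^{2/3}$.

By Lemmas 3.3 and B.1(ii), the conditional Hellinger distances between $\bar P$ and the true law are then at most $C(\epsilon n^{2/3}+e^{-\sqrt n})$. Their squares sum to $O(n^{-2/3})$. By Lemma 3.1, the total variation distance between the two laws tends to zero. In particular, the remaining time $\sum u_ix_i$ is $o_p(1)$, so the horizon is respected.

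*Step 2 (Central limit theorem).* Under $\bar P$, the variables $S_{u_i}(x_{i+1}/x_i)$ are independent. They have means $\eta_iJ(u_i)(1+o(1))$, variances $J(u_i)+o(1)$ and bounded fourth moments. Moreover,
$$\sum z_i^2J(u_i)\sim V(u)n^3,\qquad\max|z_i|=O(n).$$
Applying Lyapunov's theorem to (2.2) gives
$$2\sqrt{V(u)}\,n^{3/2}(\hat k_n-k_n)\xrightarrow{d}\mathcal N(0,1).$$

*Step 3 (Choice of the control).* This holds for every sequence $\epsilon=O(n^{-3/2})$, so it is uniform over bounded ranges of $n^{3/2}\epsilon$. Take positive controls $u^{(j)}$ with $V(u^{(j)})\to V_\nu$. Choose $n_j\uparrow\infty$ so that, with the control $u^{(j)}$, the Kolmogorov distance to $\mathcal N(0,1)$ is at most $1/j$ whenever $n\ge n_j$ and $0\le n^{3/2}\epsilon\le j$. Using $u^{(j)}$ for $n_j\le n<n_{j+1}$ completes the proof of Theorem 2.4. ∎

## References

[1] A. N. Borodin and P. Salminen. *Handbook of Brownian Motion: Facts and Formulae*, 2nd ed. Birkhäuser, 2002.

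[2] K. C. Chan, G. A. Karolyi, F. A. Longstaff and A. B. Sanders. An empirical comparison of alternative models of the short-term interest rate. *J. Finance* 47 (1992), 1209–1227.

[3] D. Dacunha-Castelle and D. Florens-Zmirou. Estimation of the coefficients of a diffusion from discrete observations. *Stochastics* 19 (1986), 263–284.

[4] V. Genon-Catalot and J. Jacod. On the estimation of the diffusion coefficient for multi-dimensional diffusion processes. *Ann. Inst. H. Poincaré Probab. Statist.* 29 (1993), 119–151.

[5] V. Genon-Catalot and J. Jacod. Estimation of the diffusion coefficient for diffusion processes: random sampling. *Scand. J. Statist.* 21 (1994), 193–221.

[6] E. Gobet. LAN property for ergodic diffusions with discrete observations. *Ann. Inst. H. Poincaré Probab. Statist.* 38 (2002), 711–737.

[7] M. Hefter and A. Herzwurm. Optimal strong approximation of the one-dimensional squared Bessel process. arXiv:1601.01455.

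[8] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.

[9] M. Jeanblanc, M. Yor and M. Chesney. *Mathematical Methods for Financial Markets*. Springer, 2009.

[10] Yu. Mishura, K. Ralchenko and O. Dehtiar. Parameter estimation in CKLS model by continuous observations. *Statist. Probab. Lett.* 184 (2022), 109391.

[11] B. Ning and Y. Shimizu. Estimation of the elasticity for CKLS model from high-frequency observations. arXiv:2512.07301.

[12] B. Ning and Y. Shimizu. Elasticity estimation via the CKLS–CIR transform for small-noise CEV-type diffusions. arXiv:2610.05864.

[13] B. Ning and Y. Shimizu. Local asymptotic normality for CKLS drift parameters under high-frequency sampling. arXiv:2612.12611.

[14] The role of observation order in the optimal strong approximation of Cox–Ingersoll–Ross processes. arXiv:2612.44896.

## Appendix A Preliminaries: Range and Hitting Times of the CKLS Process

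Recall that $w(x)=1\vee x^{-1}$. The *cost* of a time $\varrho$ is $\int_0^\varrho w(\lambda_t)\,dt$, which is at least $\varrho$.

**Lemma A.1.**

(i) **Oscillation.** There are $c_1,C>0$, depending only on $\nu$ and $b$, such that for all $k\in[\frac12,1)$, $u\le1$ and starting states $x>0$,
$$\mathbb P_k\Big(\sup_{t\le u(x\wedge1)}|\log(\lambda_t/x)|\ge1\Big)\le Ce^{-c_1/u}.$$

(ii) **Range.** Under $k_0$, $\sup_{t\le T}(\lambda_t^{1-2k_0}+\lambda_t^{2-2k_0})=O_p(\log T)$. In regimes A and B, $\sup_{t\le T}|\log\lambda_t|\le\ell_n+O_p(1)$ and the cost of $T$ is $O_p(T)$. In regime C, $\mathbb P(\inf_{t\le T}\lambda_t\le e^{-MT})\le C/M$ for $M\ge1$.

(iii) **Hitting times.** Let $D\ge1+|\log\lambda_0|$. Uniformly for $k$ in a compact subset of $(\frac12,1)$, the exit time from $(e^{-D},e^D)$ has expected cost at most $\exp(Ce^{\gamma(k)D})$. If instead $0\le k-\frac12\le1/(4D^2)$, the hitting time of $e^{-D}$ obeys the following upper bounds.

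| | $\nu>1$ | $\nu=1$ | $\nu<1$ |
|---|---|---|---|
| Expected time | $Ce^{(\nu-1)D}$ | $CD$ | $C$ |
| Expected cost | $Ce^{(\nu-1)D}$ | $CD^2$ | $CD$ |

(iv) **Moments.** For each $k$, $\sup_t\mathbb E_k(\lambda_t+\lambda_t^{-\nu/2})<\infty$.

*Proof.* (i) Until it has moved by $1$, the process $\log\lambda$ has drift and quadratic variation rate bounded by $C/(x\wedge1)$. Apply the exponential martingale inequality.

(ii) Let $\mathcal A=x^{2k}\partial^2+(\nu-bx)\partial$ be the generator. The scale function and speed density [1, Chapter II] are
$$\mathsf s(x)=\int_1^x\exp\Big(-\int_1^y(\nu-bv)v^{-2k}dv\Big)dy,\qquad\mu(x)=\frac{x^{-2k}}{\mathsf s'(x)}.$$
Take a convex $C^2$ function $\varphi$ with $\varphi(v)=0$ for $v\le0$ and $\varphi(v)=v-1$ for $v\ge2$. Then $\mathcal A\varphi(\mathsf s)$ is bounded. In regimes A–C, so is $\mathcal A\varphi(-\mathsf s)$. Optional stopping gives $\mathbb P(\sup_{t\le T}\mathsf s(\lambda_t)\ge MT)\le C/M$, and the same bound for $-\mathsf s$ in regimes A–C.

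As $x\to\infty$, $\log\mathsf s(x)\asymp x^{2-2k_0}$. As $x\to0$, we have $\log|\mathsf s(x)|\asymp x^{1-2k_0}$ in regime A, $|\mathsf s(x)|\asymp x^{1-\nu}$ in regime B, and $|\mathsf s(x)|\asymp\log(1/x)$ in regime C. The range bounds follow. In regimes A and B, $\int w\mu<\infty$, so the ergodic theorem bounds the cost of $T$.

(iii) By Itô's formula, the expected cost of hitting $y$ is at most
$$\int_y^{\lambda_0}\mathsf s'(v)\Big(\int_v^\infty w\mu\Big)dv\quad\text{if }y<\lambda_0,\qquad\int_{\lambda_0}^y\mathsf s'(v)\Big(\int_0^vw\mu\Big)dv\quad\text{if }y>\lambda_0 .$$
Replacing $w$ by $1$ bounds the expected time.

For $k$ in a compact subset of $(\frac12,1)$, $\int w\mu$ is bounded. Also $|\mathsf s(e^{-D})|\le\exp(Ce^{(2k-1)D})$ and $\mathsf s(e^D)\le\exp(Ce^{(2-2k)D})$. Use the cheaper endpoint.

If $k-\frac12\le1/(4D^2)$, then $\mathsf s'(v)\asymp v^{-\nu}$ and $\mu(v)\asymp v^{\nu-1}$ uniformly on $[e^{-D},1]$, while $\int_1^\infty\mu\le C$. Integration gives the table.

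(iv) For $k>\frac12$, the function $U(x)=x+x^{-\nu/2}$ satisfies $\mathcal AU\le C-cU$. For $k=\frac12$, use (B.3) when $t\le1$ and (B.1) when $t\ge1$. ∎

## Appendix B Key Estimates for the CIR Transition Law

Put $\nu'=e^{-\eta}\nu$, $\kappa=e^{-\beta u}$ and $\vartheta=e^\eta\int_0^ue^{-\beta s}ds$. The noncentral chi-square representation [9, Chapter 6] says that $Q_u^{\eta,\beta}$ is the law of
$$Y=\vartheta G,\qquad G\mid\Pi\sim\operatorname{Gamma}(\nu'+\Pi),\qquad\Pi\sim\operatorname{Poisson}(\kappa/\vartheta).\tag{B.1}$$
Its density is $g_u\mu_0$, where $\mu_0(y)=y^{\nu'-1}\exp(-e^{-\eta}\beta(y-1))$ and
$$g_u(y)=\vartheta^{-\nu'}e^{-(1+\kappa y)/\vartheta}F(\kappa y/\vartheta^2),\qquad F(v)=\sum_{j\ge0}\frac{v^j}{j!\,\Gamma(j+\nu')}=v^{(1-\nu')/2}I_{\nu'-1}(2\sqrt v).$$
The function $g_u(y)$ is also the transition density from $y$ to $1$, so $\partial_ug=\mathcal L_0g$.

**Lemma B.1.**

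(i) **Density bounds.** Put $\xi=(\sqrt y-1)/\sqrt u$. Uniformly over bounded sets of $u>0$, $\eta$ and $\beta\ge0$,
$$g_u(y)\le Cu^{-1/2}e^{-c\xi^2},\qquad|y\,g_u''(y)|\le Cu^{-1}(1+\xi^2)\,g_u(y).\tag{B.2}$$
For fixed $j,l\ge0$, and $p$ in a compact subset of $(0,\infty)$,
$$\int_0^\infty|\log y|^j(1+\xi^2)^l\,g_u(y)\,y^{p-1}dy\le Cu^{j/2}.\tag{B.3}$$

(ii) **Information.** The function $J(u,\eta,\beta)$ extends continuously to $u=0$ with value $\frac12$, and $J(u)$ is positive and bounded on $[0,\infty)$. For fixed $u>0$, the scores for $\eta$ and $\beta$ have locally bounded moments of all orders.

(iii) **Logarithmic mean.** If $Y\sim Q_u^{0,\beta}$, then $-\mathbb E\log Y=\beta u+m((e^{\beta u}-1)/\beta)$. The function $m$ is continuous, $m(u)\le C-\log_+u$, and $m(u)=(1-\nu)u+o(u)$ as $u\downarrow0$. If $\nu=1$, then $m(u)=-\int_{1/u}^\infty s^{-1}e^{-s}ds$.

*Proof.* (i) Write $v=\kappa y/\vartheta^2$ and $\Psi=F'/F$. The power series and the large-argument expansion of the Bessel function give
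$$F(v)\le C(1+v)^{1/4-\nu'/2}e^{2\sqrt v},\qquad v\Psi(v)=\sqrt v+O(1),\qquad\Psi(v)\le\frac C{1+\sqrt v}.$$
We have $\vartheta\asymp u$ and $1-\kappa=O(u)$. Treating $y\le\frac14$ and $y>\frac14$ separately shows that $(\vartheta+\sqrt{\kappa y})^{\pm1}\le C(1+\xi^2)$. The first bound in (B.2) now follows from
$$g_u(y)\le C\vartheta^{-1/2}(\vartheta^2+\kappa y)^{1/4-\nu'/2}e^{-(\sqrt{\kappa y}-1)^2/\vartheta}.$$
For the second, the equation $vF''+\nu'F'=F$ gives
$$\frac{y\,g_u''}{\kappa\,g_u}=v-\frac{2v\Psi}\vartheta+\frac{1-\nu'\Psi}{\vartheta^2}=\frac{(\sqrt{\kappa y}-1)^2}{\vartheta^2}+O\Big(\frac1\vartheta+\frac1{\vartheta(\vartheta+\sqrt{\kappa y})}\Big).$$
To obtain (B.3), change variables to $\xi$ on $[\frac14,4]$. The rest of the integral is $O(e^{-c/u})$.

(ii) With $s=2\sqrt{\kappa y}/\vartheta$, the score for $\eta$ is
$$\frac{(\sqrt y-\sqrt\kappa)^2}\vartheta-1-\frac{\nu'}2\log\frac y\kappa-(s\partial_s+\nu'\partial_{\nu'})\log\big(e^{-s}I_{\nu'-1}(s)\big).$$
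The last term, including its sign, is $O(1+\log_+(1/s))$ and tends to $\frac12$ as $s\to\infty$. So the score is $O(1+\xi^2+|\log y|)$, and (B.3) bounds all its moments. For fixed $u$, the score for $\beta$ is bounded in the same way.

As $u\downarrow0$, (B.1) shows that $(\sqrt Y-\sqrt\kappa)/\sqrt\vartheta\xrightarrow{d}\mathcal N(0,\frac12)$, locally uniformly in $(\eta,\beta)$. The score therefore converges in law to $(\chi_1^2-1)/2$, and uniform integrability gives $J\to\frac12$. Positivity holds because the score is not constant.

For $u\ge1$, $J(u)$ is at most the information in the pair $(\Pi,Y)$. With $\psi$ the digamma function, the score of this pair is
$$u^{-1}-2\Pi-\nu+G-\nu\big(\log G-\psi(\nu+\Pi)\big).$$
Its second moment is bounded, because $\mathbb E\Pi=1/u\le1$.

(iii) The first identity follows from (B.1), which also gives
$$m(u)=-\log u-\mathbb E\psi(\nu+\Pi),\qquad\Pi\sim\operatorname{Poisson}(1/u).$$
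Expanding $\psi(s)=\log s-1/(2s)+O(s^{-2})$ about $s=1/u$ yields $m(u)=(1-\nu)u+o(u)$. Together with $\psi(\nu+\Pi)\ge\psi(\nu)$, this gives continuity and the upper bound.

If $\nu=1$ and $s=1/u$, then
$$\frac d{ds}\mathbb E\psi(1+\Pi)=\mathbb E\frac1{1+\Pi}=\frac{1-e^{-s}}s .$$
Thus $\frac d{ds}m(1/s)=e^{-s}/s$. Integrating from $s=\infty$, where $m(1/s)$ vanishes, gives the last formula. ∎
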